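\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Truncations of the Pivoted Randomized Quaternion UTV Decomposition:\\
Gap-Free Bounds at Every Rank and in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressed randomized quaternion URV decomposition (CoR-QURV) reduces an $M\times N$ matrix to an $l\times l$ core by a power scheme of depth $m$, and factors the core by QR with greedy column pivoting. The error theorem of Yang, Miao, Jiang, Zhang and Kou concerns the Frobenius error of the whole rank-$l$ output. We strengthen it and extend it to every truncation of the pivoted factor, without changing the algorithm or assuming a spectral gap. With probability $1-\delta$, all truncations are simultaneously optimal within a factor $(2Nl/\delta)^{5/m}$ in all unitarily invariant norms, and the decomposition is strongly rank-revealing at every rank. The mean squared Frobenius error of the rank-$K$ truncation is at most $(2K+1)^{1/m}$ times the optimum, whatever $M$, $N$ and $l$ are. Lower bounds show that the logarithms of these two factors have the optimal orders, $(\log N)/m$ and $\log(K+1)/m$, for every amount of oversampling. Corresponding bounds are given for quaternion tensors.
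\end{abstract}

\section{Introduction}

A quaternion can hold the three channels of a color pixel, so the compression of color images and videos leads to low-rank approximation of quaternion matrices and tensors. Optimal approximations come from the quaternion singular value decomposition (QSVD) \cite{Zhang} and, for unitary transforms, from its tensor version \cite{MK}. Cheaper randomized methods include the randomized QSVD \cite{LLJ} and one-pass and pass-efficient schemes \cite{CY,ANL}.

UTV decompositions \cite{Stewart} save further work by allowing a triangular middle factor. Yang, Miao, Jiang, Zhang and Kou \cite{Y} carried the compressed randomized UTV decomposition of Kaloorazi and de Lamare \cite{KL} over to quaternions. Their algorithm, CoR-QURV, compresses $A\in\HH^{M\times N}$ to an $l\times l$ core $C$, applies column-pivoted QR to $C$, and returns $\hat A_l=URV^H$. Their main result, a deterministic bound followed by its average-case form, gives
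\begin{equation}\label{old}
\EE\|A-\hat A_l\|_F\le \tau_K+(1+\gamma)\sqrt K\,\nu\,\sigma_{l-P+1}\,\gamma,
\qquad \nu=\frac{(6\sqrt N+3)\,\mathrm e\sqrt{4N+2}}{P+1}.
\end{equation}
Here $2\le K+P\le l$, $\gamma=\sigma_{l-P+1}/\sigma_K$, and $\tau_K$ is the optimal rank-$K$ Frobenius error.

The matrix $\hat A_l$ does not depend on how the core is factored, so \eqref{old} gives no information on the triangular factor. The purpose of that factor is to supply the truncations
\begin{equation}\label{trunc}
\hat A_r=U(:,1{:}r)\,R(1{:}r,:)\,V^H,\qquad 1\le r\le l,
\end{equation}
and this is how rank-$K$ approximations are defined for the experiments in \cite{Y}.

Earlier analyses do not cover \eqref{trunc}. The bounds for randomized subspace iteration in \cite{HMT,Gu,Saibaba}, the gap-free bounds in \cite{MM}, and the sharp bounds without power iteration in \cite{EW} either keep the whole subspace or truncate it by an SVD. The randomized URV decompositions in \cite{BDDR,GM} use no pivoting, so their first $r$ columns come from $r$ independent test vectors. In CoR-QURV the retained columns are chosen adaptively. The general bound for greedy pivoting then costs a factor $2^r\sqrt{l-r}$, and exponential loss does occur for some matrices \cite{GE}; see also \cite{Gilles}. The rank-revealing argument in \cite[Section IV-A]{KL} uses $\|R_{22}\|_2\le\sigma_{r+1}(C)$, whereas interlacing gives the reverse inequality. We know of no earlier proof of a subexponential factor for \eqref{trunc}.

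Let $m$ be the depth of the power scheme. It equals $2p$ or $2p+1$ for power parameter $p$, according to the convention used (Section \ref{alg}). Our contributions are the following.
\begin{itemize}
\item With probability at least $1-\delta$,
\begin{equation}\label{new1}
\sigma_j(A-\hat A_r)\le (2Nl/\delta)^{5/m}\,\sigma_{r+j}(A)\qquad\text{for all $r\le l$ and all $j$}.
\end{equation}
On the same event, $R$ is strongly rank-revealing at every rank.

\item For all $K\le r\le l$,
\begin{equation}\label{new2}
\EE\|A-\hat A_r\|_F^2\le\Big(1+\frac{2K}{2(r-K)+1}\Big)^{1/m}\tau_K^2 .
\end{equation}
We also prove a spectral bound with a dimension-free constant, and a gap-dependent bound for every truncation. At $r=l$ and $m\ge2$, the latter improves \eqref{old}, with $\sqrt\nu/4$ in place of $\nu$.

\item The logarithms of the factors in \eqref{new1}, and in \eqref{new2} with $r=K$, are of optimal order for every $l$. In particular, a mean-square factor $1+\varepsilon$ at rank $K$ needs depth of order $\varepsilon^{-1}\log(K+1)$ as $\varepsilon\to0$, however much one oversamples. The bounds \eqref{new1} and \eqref{new2} extend to the tensor algorithm CoR-QTURV.
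\end{itemize}

The main argument shows that the power scheme always produces a graded core, on which greedy pivoting cannot go far wrong. It combines three classical tools: conjugation of a triangular factor by powers of the spectrum, from Wilkinson's convergence proof for the QR algorithm \cite{Wilkinson}; Schur's bound for Hadamard products; and the L\"owner--Heinz inequality \cite{Bhatia}. Graded matrices, and the comparison of row and column scalings of triangular factors, are familiar from work on the Jacobi SVD \cite{DV,DrV}. The Frobenius bounds use an exchange argument to reduce to the untruncated case, which is treated by the standard technique of \cite{HMT,Gu}.

Section \ref{pre} fixes notation. Section \ref{piv} proves two facts about pivoting, and Section \ref{alg} describes the algorithms. The upper bounds are in Section \ref{theory}, the lower bounds in Section \ref{ex}, and concluding remarks in Section \ref{conc}. The Gaussian computations are in the appendices.

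\section{Notations and preliminaries}\label{pre}

\subsection{Notations}
Matrices have quaternion entries unless stated otherwise, and we omit the dots used in \cite{Y}. Spans are right spans, and $e_i$ is the $i$th coordinate vector. Subscripts select submatrices: $X_{>k,\le r}$ consists of the rows after the $k$th and the first $r$ columns, and a colon selects all indices. We write $\kappa(X)=\|X\|_2\|X^{-1}\|_2$. Singular values are nonincreasing and padded with zeros, $\sigma_j=\sigma_j(A)$, and $\tau_K^2=\sum_{j>K}\sigma_j^2$. A matrix is \emph{Gaussian} if all real components of its entries are independent $N(0,1)$ variables. Arithmetic is exact.

\subsection{Preliminaries on quaternion matrices}
The complex adjoint representation \cite{Zhang} preserves sums, products, conjugate transposes and the semidefinite order, and repeats each singular value twice. The following facts \cite{Bhatia} therefore hold over $\HH$. First, $\sigma_j(XY)\le\|X\|_2\,\sigma_j(Y)$. Second, for $0<s\le1$, $0\preceq B\preceq B'$ and a unit vector $y$,
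\begin{equation}\label{LH}
B^s\preceq (B')^s\quad\text{(L\"owner--Heinz)},\qquad y^HB^sy\le (y^HBy)^s\quad\text{(Jensen)}.
\end{equation}

\begin{definition}
A \emph{scale} is a real matrix $D=\diag(d_i)$ with $d_1\ge d_2\ge\dots>0$. A square matrix $X$ is \emph{$t$-graded by $D$} if
\[
t^{-1}\|Dx\|\le\|Xx\|\le t\|Dx\|\quad\text{for all }x.
\]
Equivalently, the singular values of $XD^{-1}$ lie in $[t^{-1},t]$.
\end{definition}

\begin{lemma}\label{tri}
Let $D$ be a scale and $0\le a\le b$.
\begin{enumerate}
\item[(i)] If $W$ is lower triangular with singular values in $[a,b]$, then $DWD^{-1}$ has its singular values in $[a,b]$.
\item[(ii)] If $X$ is upper triangular and $a\|Dx\|\le\|Xx\|\le b\|Dx\|$ for all $x$, then $X^H$ satisfies the same inequalities.
\item[(iii)] Let $W=\left(\begin{smallmatrix}W_{11}&W_{12}\\0&W_{22}\end{smallmatrix}\right)$ have square diagonal blocks and singular values in $[t^{-1},t]$. Then $W_{11}$ and $W_{22}$ have their singular values in $[t^{-1},t]$, and $\|W_{12}\|_2\le t-t^{-1}$.
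\end{enumerate}
\end{lemma}

\begin{proof}
(i) The numbers $\min(d_i,d_j)^2/(d_id_j)$ form the Gram matrix of the normalized indicator functions of the intervals $[0,d_i^2]$. They can therefore be written as $v_i^Tv_j$ with real unit vectors $v_i$. For $i\ge j$ they equal $d_i/d_j$. Hence
\[
DWD^{-1}=J^T(W\otimes I)J,
\]
where $J$ is the real isometry with $Je_i=e_i\otimes v_i$. Thus $\|DWD^{-1}\|_2\le\|W\|_2$. If $a>0$, apply this also to $W^{-1}$.

(ii) The matrix $W=(XD^{-1})^H$ is lower triangular and $X^HD^{-1}=DWD^{-1}$. Apply (i).

(iii) The diagonal blocks of $W^{-1}$ are $W_{11}^{-1}$ and $W_{22}^{-1}$, which gives the first claim. Since $W^{-H}$ is block lower triangular, $W_{12}$ is a block of $W-W^{-H}$. The singular values of that matrix are $|s-s^{-1}|$, where $s$ runs over those of $W$.
\end{proof}

\subsection{Preliminaries on quaternion tensors}
Let $\mathcal A\in\HH^{I_1\times\dots\times I_q}$ with $q\ge3$, and put $I_*=I_3\cdots I_q$. The $\star_{QT}$-product \cite{MK} applies a fixed invertible transform to every tube, multiplies corresponding frontal slices, and transforms back. As in the analysis of \cite{Y}, the transform is assumed to be unitary. Write $A^{(1)},\dots,A^{(I_*)}$ for the transformed slices. The singular value $\sigma_j(\mathcal A)$ is the norm of the $j$th diagonal tube in the tensor SVD of \cite{MK}. By unitarity,
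\begin{equation}\label{slices}
\|\mathcal A\|_F^2=\sum_s\|A^{(s)}\|_F^2,\qquad \sigma_j(\mathcal A)^2=\sum_s\sigma_j(A^{(s)})^2 .
\end{equation}

\section{Quaternion QR decomposition with column pivoting}\label{piv}

Let $C=[c_1,\dots,c_l]\in\HH^{l\times l}$ be invertible. At step $k$, greedy pivoting selects a column $c_{\pi(k)}$ farthest from the span of those already selected; ties are broken by any fixed rule. The result is
\[
C\Pi=Q_3R,\qquad \Pi e_k=e_{\pi(k)},\qquad
R=(r_{ij})=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},
\]
with $Q_3$ unitary and $R$ upper triangular. Throughout, $R_{11}$ has order $r$, the truncation rank. The distance at step $k$ is $|r_{kk}|$, and it is nonincreasing in $k$. The column norms of $R_{22}$ are the distances of the unselected columns after $r$ steps.

\begin{lemma}\label{exch}
For every $r$, we have $\|R_{22}\|_F\le\|C_{:,>r}\|_F$.
\end{lemma}

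\begin{proof}
Let $\mathcal S=\{\pi(1),\dots,\pi(r)\}$. For $i\notin\mathcal S$, let $\delta_i$ be the distance of $c_i$ from the span of the selected columns, so that $\|R_{22}\|_F^2=\sum_{i\notin\mathcal S}\delta_i^2$. Clearly $\delta_i\le\|c_i\|$. Also $\delta_i\le\|c_j\|$ for every $j\in\mathcal S$, because $c_i$ was available when $c_j$ was selected and distances do not increase.

There are as many unselected indices $i\le r$ as selected indices $j>r$. Pair them and use the second inequality for each pair. Use the first inequality for the unselected indices $i>r$.
\end{proof}

\begin{lemma}\label{gradedpiv}
If $C$ is $t$-graded by a scale $D$, then $d_k/t\le|r_{kk}|\le td_k$ for all $k$, and $R$ is $t^3$-graded by $D$.
\end{lemma}

\begin{proof}
If $x_i=1$, then $\|Cx\|\ge d_i/t$. Hence the distance of $c_i$ from the span of any set of other columns lies in $[d_i/t,\,td_i]$.

At step $k$ some index $i\le k$ is still available, so $|r_{kk}|\ge d_k/t$. Among $\pi(1),\dots,\pi(k)$ there is an index $j\ge k$, so $|r_{kk}|\le td_j\le td_k$ by monotonicity of the pivots. Since also $|r_{kk}|\in[d_{\pi(k)}/t,\,td_{\pi(k)}]$, we obtain
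\[
t^{-2}\le d_{\pi(k)}/d_k\le t^2 .
\]
The last claim follows from $\|Rx\|=\|C\Pi x\|$ and $\|D\Pi x\|^2=\sum_kd_{\pi(k)}^2|x_k|^2$.
\end{proof}

\section{Randomized quaternion UTV decompositions}\label{alg}

\subsection{The algorithms}
Given $A\in\HH^{M\times N}$, $1\le l\le\min(M,N)$ and an integer $m\ge1$, CoR-QURV proceeds as follows.
\begin{enumerate}
\item Draw a Gaussian matrix $Z_0=\Omega\in\HH^{N\times l}$.
\item For $i=1,\dots,m+1$, set $Z_i=AZ_{i-1}$ if $i$ is odd and $Z_i=A^HZ_{i-1}$ if $i$ is even.
\item Compute unpivoted thin QR factorizations of $Z_m$ and $Z_{m+1}$. Let $Q_1$ be the orthonormal factor for the odd index and $Q_2$ the one for the even index.
\item Form $C=Q_1^HAQ_2$ and compute $C\Pi=Q_3R$ with greedy pivoting.
\item Return $U=Q_1Q_3$, $R$ and $V=Q_2\Pi$.
\end{enumerate}
The loop printed in \cite[Algorithm 4.1]{Y} has $m=2p$. The algorithm of \cite{KL}, whose exponents are the ones used in the analysis of \cite{Y}, has $m=2p+1$. We treat both.

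The tensor algorithm CoR-QTURV applies these steps to every transformed slice, with one common $\Omega$. Its truncation $\hat{\mathcal A}_r$ is obtained by applying \eqref{trunc} to each slice and transforming back.

\subsection{A triangular form of the error}
Let $A=U_A\Sigma V_A^H$ be a compact QSVD, with $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and $n=\operatorname{rank}A\ge1$. Then $G=V_A^H\Omega$ is an $n\times l$ Gaussian matrix. Almost surely all its leading square submatrices are invertible. The deterministic results below assume only this.

If $l>n$, the first $n$ columns of $Q_1$ and $Q_2$ span the ranges of $A$ and $A^H$. The core is then the one for $l=n$, bordered by zeros. The truncations with $r\le n$ are unchanged, and $\hat A_r=A$ for $r\ge n$. \emph{We may therefore assume $l\le n$.}

Gaussian elimination gives a unit lower triangular $L\in\HH^{n\times n}$ such that $G=L_{:,\le l}S$, with $S$ invertible and upper triangular, and $Le_j=e_j$ for $j>l$. For $i\ge0$, take a QR factorization $\Sigma^iL=O_iS_i$ with $O_i$ unitary. For each $j\le l$, the first $j$ columns of $O_i$ and of $\Sigma^iG$ have the same span.

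For $i\geq1$, the matrix $Z_i$ is $U_A\Sigma^iG$ or $V_A\Sigma^iG$, according as $i$ is odd or even. After multiplying columns of $O_m$ and $O_{m+1}$ by unit quaternions, $Q_1$ and $Q_2$ are therefore the first $l$ columns of $U_AO_i$ and $V_AO_i$, for the odd and the even $i\in\{m,m+1\}$ respectively. Define
\begin{equation}\label{T}
T=O_{m+1}^H\Sigma O_m=S_{m+1}S_m^{-1}=\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix},\qquad T_{11}\in\HH^{l\times l}.
\end{equation}
This matrix is upper triangular, and $\|Tx\|=\|\Sigma O_mx\|$ for all $x$.

In these bases, $A$ is represented by $T$ when $m$ is even, and then $C=T_{11}$. When $m$ is odd, $A$ is represented by $T^H$ and $C=T_{11}^H$. Apply $Q_3^H$ and $\Pi$ to the first block row and column, subtract $\hat A_r$, and take the conjugate transpose if $m$ is odd. The first $r$ columns of the result vanish. Thus $A-\hat A_r$ has the same nonzero singular values as
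\begin{equation}\label{E}
E_r=\begin{pmatrix}0&X_1\\B&X_2\\0&T_{22}\end{pmatrix}\in\HH^{n\times(n-r)},\qquad
(B,X)=\begin{cases}(R_{22},\,Q_3^HT_{12}),&m\text{ even},\\ (R_{22}^H,\,\Pi^TT_{12}),&m\text{ odd},\end{cases}
\end{equation}
where $X_1=X_{\le r,:}$ and $X_2=X_{>r,:}$. The second block column of $E_r$ has the singular values of $T_{:,>l}$.

\section{Theoretical analysis}\label{theory}

We give three deterministic bounds, then average them, and finally pass to tensors.

\begin{theorem}\label{frob}
Let $1\le r\le l$ and $Y=(O_m)_{:,>r}$. Then
\begin{equation}\label{f0}
\|A-\hat A_r\|_F\le\|\Sigma Y\|_F,\qquad\text{with equality if }r=l.
\end{equation}
Thus, in the Frobenius norm, $\hat A_r$ is at least as accurate as the output obtained from the first $r$ columns of $\Omega$ alone.

For $1\le K\le k\le r$, let $(f_{ji})_{j>k,\,i\le k}$ be the entries of $F=G_{>k,\le r}(G_{\le k,\le r})^\dagger$. Then
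\begin{equation}\label{f1}
\|A-\hat A_r\|_F^2\le\tau_K^2+\sum_{i\le K}\sum_{j>k}\sigma_i^{2-2m}\sigma_j^{2m}|f_{ji}|^2 .
\end{equation}
If $k=K$, then also
\begin{equation}\label{f2}
\|A-\hat A_r\|_F^2\le\sum_{j>K}\sigma_j^2\Big(1+\sum_{i\le K}|f_{ji}|^2\Big)^{1/m}.
\end{equation}
\end{theorem}

\begin{proof}
Since $T_{11}$ is upper triangular, $\|(T_{11})_{>r,:}\|_F\le\|(T_{11})_{:,>r}\|_F$. For either parity of $m$, Lemma \ref{exch} therefore gives $\|R_{22}\|_F\le\|(T_{11})_{:,>r}\|_F$. By \eqref{E},
\[
\|E_r\|_F^2=\|R_{22}\|_F^2+\|T_{:,>l}\|_F^2\le\|T_{:,>r}\|_F^2=\|\Sigma Y\|_F^2,
\]
with equality if $r=l$. The last quantity depends only on the range of $Y$, which is the orthogonal complement of the range of $\Sigma^mG_{:,\le r}$. This proves the first two assertions.

Split $\Sigma=\diag(\Sigma_1,\Sigma_2)$ and the rows of $Y$ after index $k$. Multiplying $Y^H\Sigma^mG_{:,\le r}=0$ on the right by $(G_{\le k,\le r})^\dagger$ gives
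\begin{equation}\label{graph}
\Sigma_1^mY_1=-F^H\Sigma_2^mY_2,\qquad \|Y_2\|_2\le1 .
\end{equation}
Row $i\le K$ of $Y$ thus has norm at most $\sigma_i^{-m}\|\Sigma_2^mFe_i\|$. Every other row has norm at most $1$. This yields \eqref{f1}.

For $k=K$, equation \eqref{graph} gives $Y^H\Sigma^{2m}Y=Y_2^H\Psi Y_2$, where $\Psi=\Sigma_2^m(I+FF^H)\Sigma_2^m$. Hence
\[
\|\Sigma Y\|_F^2\le\tr\big[(Y^H\Sigma^{2m}Y)^{1/m}\big]\le\tr\big[\Psi^{1/m}\big]\le\sum_j(\Psi_{jj})^{1/m}.
\]
The first inequality is Jensen's inequality \eqref{LH}, applied to the vectors $Yv$ with $v$ in an orthonormal eigenbasis of $Y^H\Sigma^{2m}Y$. The second holds because $Y_2$ is a contraction. The third is Jensen's inequality for the coordinate vectors. This proves \eqref{f2}.
\end{proof}

The next lemma produces the grading. Its constant does not depend on the scale, which is why no spectral gap is needed.

\begin{lemma}\label{grade}
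Let $D$ be a scale, let $L$ be any invertible lower triangular matrix, and let $D^mL=OS$ be a QR factorization. Then $DO$ is $\kappa(L)^{1/m}$-graded by $D$.
\end{lemma}

\begin{proof}
Put $\Delta=D^m$, $a=\sigma_{\min}(L)$, $b=\|L\|_2$ and $\kappa=b/a$. Since $\|Sx\|=\|(\Delta L\Delta^{-1})\Delta x\|$, Lemma \ref{tri}(i) gives
\[
a\|\Delta x\|\le\|Sx\|\le b\|\Delta x\| .
\]
By Lemma \ref{tri}(ii), the same holds for $S^H=L^H\Delta O$. Therefore $\Delta O=L^{-H}S^H$ is $\kappa$-graded by $\Delta$, that is,
\[
\kappa^{-2}D^{2m}\preceq O^HD^{2m}O\preceq\kappa^2D^{2m}.
\]
Since $O$ is unitary, the L\"owner--Heinz inequality with $s=1/m$ gives
$\kappa^{-2/m}D^2\preceq O^HD^2O\preceq\kappa^{2/m}D^2$.
\end{proof}

\begin{theorem}\label{main}
Let $t=\kappa(L)^{1/m}$ and $\rho=t^3+t-t^{-1}\le t^5$. For all $1\le r\le l$ and all $j\ge1$,
\begin{equation}\label{all}
\sigma_j(A-\hat A_r)\le\rho\,\sigma_{r+j}.
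\end{equation}
In every unitarily invariant norm, the error of $\hat A_r$ is thus at most $\rho$ times the optimal rank-$r$ error. Moreover,
\begin{equation}\label{rr1}
\sigma_r/t\le|r_{rr}|\le t\sigma_r,\qquad \sigma_i(R_{11})\ge\sigma_i/t^3\quad(i\le r),
\end{equation}
and, for $r<l$,
\begin{equation}\label{rr2}
\sigma_j(R_{22})\le t^3\sigma_{r+j},\qquad
\|R_{12}\|_2\le(t^3-t^{-3})\sigma_{r+1},\qquad
\|R_{11}^{-1}R_{12}\|_2\le(t^6-1)\frac{\sigma_{r+1}}{\sigma_r}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{grade}, the upper triangular matrix $W=T\Sigma^{-1}$ has its singular values in $[t^{-1},t]$. Partition $W$ as in \eqref{T}, and put $\Sigma_l=\diag(\sigma_1,\dots,\sigma_l)$. By Lemma \ref{tri}(iii), $T_{11}$ is $t$-graded by $\Sigma_l$. By Lemma \ref{tri}(ii), so is $T_{11}^H$. Hence $C$ is $t$-graded by $\Sigma_l$ for either parity of $m$.

Lemma \ref{gradedpiv} now gives the bounds on the diagonal of $R$, and shows that $R\Sigma_l^{-1}$ has its singular values in $[t^{-3},t^3]$. Applying Lemma \ref{tri}(iii) to $R\Sigma_l^{-1}$ gives the bounds on $R_{11}$, $R_{22}$ and $R_{12}$. The bound on $R_{11}^{-1}R_{12}$ follows by submultiplicativity.

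The same application shows that $R_{22}$ is $t^3$-graded by $\Sigma'=\diag(\sigma_{r+1},\dots,\sigma_l)$. By Lemma \ref{tri}(ii), so is $R_{22}^H$. With $\Sigma''=\diag(\sigma_{l+1},\dots,\sigma_n)$, equation \eqref{E} gives
\[
E_r\diag(\Sigma',\Sigma'')^{-1}=
\begin{pmatrix}0&0\\B(\Sigma')^{-1}&0\\0&W_{22}\end{pmatrix}+
\begin{pmatrix}0&X(\Sigma'')^{-1}\\0&0\end{pmatrix}.
\]
The first term has spectral norm at most $t^3$. The second has norm $\|W_{12}\|_2\le t-t^{-1}$. This proves \eqref{all}. Finally, $\rho\le t^3+t^4(t-t^{-1})=t^5$.
\end{proof}

The size of $\kappa(L)$ grows with $n$. For the spectral norm at a given rank, this dependence can be removed by flattening the tail of the scale. For $0\le k\le l$, let $L_k$ be $L$ with its columns after the $k$th replaced by those of $I$.

\begin{theorem}\label{spec}
Let $1\le r\le l$ with $r<n$, and put
\[
\theta=\Big(\sum_{j>r}\sigma_j^{2m}\Big)^{1/(2m)},\qquad D=\diag(\max\{\sigma_i,\theta\}),\qquad \Gamma=(\Sigma D^{-1})^m .
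\]
Let $k\le r$ be the number of singular values exceeding $\theta$, and let $\tilde L=\Gamma L_k\Gamma^{-1}$. Then
\[
\|A-\hat A_r\|_2\le\sqrt5\,\kappa(\tilde L)^{4/m}\,\theta .
\]
\end{theorem}

\begin{proof}
Put $u=\kappa(\tilde L)^{1/m}$. The first $k$ diagonal entries of $\Gamma$ equal $1$, so $D^m\tilde L$ and $\Sigma^mL$ have the same first $k$ columns. The unitary QR factor of $D^m\tilde L$ can thus be taken as $O_m\diag(I_k,Z)$ with $Z$ unitary. Since $d_i=\theta$ for $i>k$, the matrix $\diag(I_k,Z)$ commutes with $D$. By Lemma \ref{grade}, $DO_m$ is therefore $u$-graded by $D$. As $D^2-\theta^2I\preceq\Sigma^2\preceq D^2$, we obtain
\begin{equation}\label{reg}
u^{-2}\|Dx\|^2-\theta^2\|x\|^2\le\|Tx\|^2\le u^2\|Dx\|^2 .
\end{equation}

Let $h\le k$ be the number of indices with $d_i>\sqrt2\,u\theta$, and let $D_l$ be the leading $l\times l$ block of $D$. Then
\begin{equation}\label{reg2}
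\|Cx\|\le u\|D_lx\|\ \text{ for all }x,\qquad
\|Cx\|\ge\frac{\|D_lx\|}{\sqrt2\,u}\ \text{ if $x_i=0$ for all $i>h$}.
\end{equation}
For $C=T_{11}$ this follows from \eqref{reg}. For $C=T_{11}^H$, the upper bound follows from Lemma \ref{tri}(ii) applied to $T_{11}$. For the lower bound, apply that lemma to the leading $h\times h$ block of $T$ and keep only the first $h$ coordinates of $Cx$.

We claim that every index $i\le l$ left unselected after $r$ steps satisfies $d_i\le2u^3\theta$. This is clear if $i>h$. If $i\le h$, then some index $j>h$ was selected in the first $r$ steps, because $h\le r$. Consider the first such selection. All earlier pivots are at most $h$, so \eqref{reg2} and the pivoting rule give
\[
\frac{d_i}{\sqrt2\,u}\le\|c_j\|\le ud_j\le\sqrt2\,u^2\theta .
\]
This proves the claim.

By \eqref{reg2}, the unselected columns of $C$ form a matrix of norm at most $2u^4\theta$, so $\|R_{22}\|_2\le2u^4\theta$. By \eqref{reg}, $\|T_{:,>l}\|_2\le u\theta$. Hence $\|E_r\|_2^2\le4u^8\theta^2+u^2\theta^2\le5u^8\theta^2$.
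\end{proof}

Two Gaussian estimates are needed; their proofs are in the appendices. The first is the usual inverse-Wishart computation (compare \cite{HMT,LLJ}). Over $\HH$ it is finite even when $r=k$, unlike its real and complex counterparts.

\begin{proposition}\label{p1}
For $1\le k\le r\le l$, each entry of $G_{>k,\le r}(G_{\le k,\le r})^\dagger$ has mean squared modulus $2/(2(r-k)+1)$.
\end{proposition}

\begin{proposition}\label{p2}
We have $\EE\kappa(L)\le2nl$ and, in the setting of Theorem \ref{spec}, $\EE\kappa(\tilde L)\le2(r+1)^2$.
\end{proposition}

\begin{theorem}\label{avg}
Let $\Omega$ be Gaussian, $m\ge1$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, all conclusions of Theorem \ref{main} hold with $t\le(2nl/\delta)^{1/m}$. In particular, \eqref{new1} holds.
\item[(b)] For $1\le K\le k\le r\le l$, the bound \eqref{new2} holds, and
\begin{equation}\label{gap}
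\EE\|A-\hat A_r\|_F^2\le\tau_K^2+\frac{2}{2(r-k)+1}\sum_{i\le K}\sigma_i^{2-2m}\sum_{j>k}\sigma_j^{2m}.
\end{equation}
\item[(c)] For each $1\le r\le l$, with probability at least $1-\delta$,
\[
\|A-\hat A_r\|_2\le\sqrt5\,\Big(\frac{2(r+1)^2}{\delta}\Big)^{4/m}\Big(\sum_{j>r}\sigma_j^{2m}\Big)^{1/(2m)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (c) follow from Theorems \ref{main} and \ref{spec}, Proposition \ref{p2} and Markov's inequality; for $r=n$ the error is zero. For (b), insert Proposition \ref{p1} into \eqref{f1} and \eqref{f2}, using the concavity of $x^{1/m}$ in the latter.
\end{proof}

\begin{remark}
Take $r=l$ and $k=l-P$ in \eqref{gap}. Since $\nu\ge32N/(P+1)\ge32$, we get
\[
\EE\|A-\hat A_l\|_F\le\Big(\tau_K^2+\frac{\nu}{16}\,K\sigma_{l-P+1}^2\,\gamma^{2m-2}\Big)^{1/2}.
\]
For $m\ge2$ this implies \eqref{old}. The constant $\nu$ is replaced by $\sqrt\nu/4$, and the two error terms add in squares.
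\end{remark}

\begin{remark}
The deterministic theorems also apply to the real algorithm of \cite{KL}. There, the random entries of $L$ and $L^{-1}$ identified in Appendix \ref{B} are standard Cauchy variables, and there are at most $2nl$ of them. With probability at least $1-\delta$ they are all bounded in modulus by $2nl/\delta$, and then $\kappa(L)\le9(nl)^3/\delta^2$. Thus Theorem \ref{main} proves that real CoR-UTV is strongly rank-revealing as well.
\end{remark}

\begin{theorem}\label{tensor}
For CoR-QTURV and $1\le K\le r\le l$,
\[
\EE\|\mathcal A-\hat{\mathcal A}_r\|_F^2\le\Big(1+\frac{2K}{2(r-K)+1}\Big)^{1/m}\sum_{j>K}\sigma_j(\mathcal A)^2 .
\]
With probability at least $1-\delta$,
\[
\sigma_j(\mathcal A-\hat{\mathcal A}_r)\le(2I_2I_*l/\delta)^{5/m}\,\sigma_{r+j}(\mathcal A)\qquad\text{for all $r\le l$ and all $j$}.
\]
\end{theorem}

\begin{proof}
For the first bound, sum \eqref{new2} over the transformed slices and use \eqref{slices}. For the second, apply \eqref{new1} to each slice with failure probability $\delta/I_*$, take a union bound, and sum the squared inequalities. Neither step needs independence between slices, so the common test matrix causes no difficulty.
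\end{proof}

\section{Worst-case examples}\label{ex}

For $0<\eta<1$, define
\[
\lambda(\eta)=\max_{\eta\le\vartheta\le1}(1-\vartheta)\log(\vartheta/\eta).
\]
The choice $\vartheta=\sqrt\eta$ gives $\lambda(\eta)\ge\frac12(1-\sqrt\eta)\log(1/\eta)$. The choice $\vartheta=1/\log(1/\eta)$ shows that $\lambda(\eta)\sim\log(1/\eta)$ as $\eta\to0$.

We use the following least-squares identity. For $G'$ of full column rank, a row vector $g$ and $\mu>0$,
\begin{equation}\label{ls}
\min_z\big(\mu\|G'z\|^2+|1-gz|^2\big)=\frac1{1+y/\mu},\qquad y=g(G'^HG')^{-1}g^H .
\end{equation}

\begin{example}\label{e1}
Let $l\ge K\ge1$, $n=K+1$ and $\eta_K=\frac1n\sum_{i\le n}\frac1i\le\frac34$. Let $A$ have $\Sigma=\diag(\sqrt x\,I_K,1)$ with $x\ge1$, so that $\tau_K=\sigma_{K+1}=1$. The error $A-\hat A_K$ has rank one by \eqref{E}, so its spectral and Frobenius norms agree. For a suitable $x$,
\begin{equation}\label{low1}
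\EE\log\|A-\hat A_K\|_F^2\ge\frac{\lambda(\eta_K)}{m+2}.
\end{equation}
If $l=K$, another choice of $x$ gives
\begin{equation}\label{low1b}
\EE\|A-\hat A_K\|_F^2\ge\tfrac18(2K+1)^{1/m}.
\end{equation}
\end{example}

\begin{proof}
First let $l\ge n$; by Section \ref{alg} we may take $l=n$. Put $w_j^{(i)}=|(O_i)_{nj}|^2$. The sum $s_j^{(i)}=\sum_{a>j}w_a^{(i)}$ is the squared distance of $e_n$ from the range of $\Sigma^iG_{:,\le j}$. For $1\le j\le K$, identity \eqref{ls} with $\mu=x^i$ gives
\[
s_j^{(i)}=\psi\big(s_j^{(0)}\big),\qquad \psi(s)=\frac{\mu s}{1+(\mu-1)s}.
\]
This also holds for $j=0$ and $j=n$. Since $0\le\psi'\le\mu$ on $[0,1]$, taking differences yields
\begin{equation}\label{w}
w_j^{(i)}\le x^iw_j^{(0)} .
\end{equation}

Up to unit column factors, $O_0$ is Haar distributed. Hence $(w_j^{(0)})_j$ has the law of $(\xi_j/\sum_a\xi_a)_j$, where the $\xi_j$ are independent and each is a sum of two independent unit exponentials. This normalized vector is independent of $\sum_a\xi_a$. The maximum of $n$ independent unit exponentials has mean $\sum_{i\le n}1/i$. Therefore
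\[
\EE\max_jw_j^{(0)}=\frac{\EE\max_j\xi_j}{2n}\le\eta_K .
\]

Let $m'$ be the even member of $\{m,m+1\}$, so that $C^HC=O_{m'}^H\Sigma^2O_{m'}$. The error equals $|r_{nn}|$, the distance of column $j=\pi(n)$ of $C$ from the span of the other columns. Thus
\[
|r_{nn}|^{-2}=\big((C^HC)^{-1}\big)_{jj}=x^{-1}\big(1+(x-1)w_j^{(m')}\big).
\]
Choose $x^{m'+1}=\vartheta/\eta_K$ with $\eta_K\le\vartheta\le1$. By \eqref{w} and Jensen's inequality,
\[
\EE\log|r_{nn}|^2\ge\log x-\log\big(1+\vartheta(1-1/x)\big)\ge(1-\vartheta)\log x .
\]
Maximizing over $\vartheta$ and using $m'+1\le m+2$ proves \eqref{low1} for $l\ge n$.

Now let $l=K$, and append an independent Gaussian column to $\Omega$. By \eqref{f0} this cannot increase the error, so \eqref{low1} holds for $l=K$ too. By the equality case of \eqref{f0}, the squared error for $l=K$ is $x-(x-1)w_n^{(m)}$. Take $x^m=n/2$. Since $\EE w_n^{(0)}=1/n$, inequality \eqref{w} shows that its mean is at least $x/2\ge\frac18(2K+1)^{1/m}$.
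\end{proof}

For $l>K$ in this example, $\hat A_l=A$, and truncating the QSVD of the core would be optimal. If $l-P>K$, the right-hand side of \eqref{old} equals $\tau_K$. Hence \eqref{old} becomes false when $\hat A_l$ is replaced by $\hat A_K$.

\begin{example}\label{e2}
Let $1\le r\le l<n$, and let $A$ have $\Sigma=\diag(\sqrt x,I_{n-1})$ with $x\ge1$, so that $\sigma_{r+1}=1$. For a suitable $x$,
\begin{equation}\label{low2}
\EE\log\|A-\hat A_r\|_2^2\ge\lambda(l/n)/m .
\end{equation}
\end{example}

\begin{proof}
Let $s^{(i)}$ be the squared distance of $e_1$ from the range of $\Sigma^iG$. By \eqref{E},
\[
\|A-\hat A_r\|_2^2\ge\|\Sigma(O_m)_{:,>l}\|_2^2=1+(x-1)s^{(m)}\ge x^{s^{(m)}} .
\]
Identity \eqref{ls} gives $s^{(i)}=1/(1+x^iy)$ with $y$ independent of $i$. Hence $1-s^{(m)}\le x^m(1-s^{(0)})$. By unitary invariance, $\EE(1-s^{(0)})=l/n$. Choosing $x^m=\vartheta n/l$ with $l/n\le\vartheta\le1$ gives $\EE s^{(m)}\ge1-\vartheta$. Take logarithms and maximize over $\vartheta$.
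\end{proof}

For fixed $r$, $m$ and $\delta$, Theorem \ref{avg}(c) bounds the spectral error by $O(n^{1/(2m)})\,\sigma_{r+1}$. Letting $n\to\infty$ in Example \ref{e2} with $l$ fixed shows that this exponent cannot be lowered.

Let $\Phi(K,l,m)$ be the supremum of $\EE\|A-\hat A_K\|_F^2/\tau_K^2$ over matrices of all admissible sizes with $\tau_K>0$. Let $\rho_*(A)$ be the smallest $\rho\ge1$ for which \eqref{all} holds for all $r\le l$ and all $j$.

\begin{theorem}\label{sharp}
There is an absolute constant $c>0$ such that the following hold for all $m\ge1$.
\begin{enumerate}
\item[(a)] For $1\le K\le l$,
\[
\frac{c\log(K+1)}m\le\frac{\lambda(\eta_K)}{m+2}\le\log\Phi(K,l,m)\le\frac{\log(2K+1)}m .
\]
In particular, $\log\Phi\sim(\log K)/m$ as $K,m\to\infty$, uniformly in $l$.
\item[(b)] For $N\ge2$ and $1\le l\le N$,
\[
\frac{c\log N}m\le\sup_{A\in\HH^{N\times N}}\EE\log\rho_*(A)\le\frac{5\log(2Nl)}m .
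\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) is \eqref{new2} with $r=K$. The middle inequality follows from \eqref{low1} and Jensen's inequality. The remaining claims follow because $\lambda(\eta_K)$ is positive for all $K$ and $\lambda(\eta_K)\sim\log K$.

The upper bound in (b) follows from $\rho_*\le\kappa(L)^{5/m}$, Proposition \ref{p2} and Jensen's inequality. For the lower bound, use Example \ref{e2} with $n=N$ if $l\le\sqrt N$. If $l>\sqrt N$, use Example \ref{e1} with $K=l-1$, padded with zeros.
\end{proof}

\section{Conclusion}\label{conc}

The error theory of CoR-QURV and CoR-QTURV extends from the full output to every truncation of the pivoted factor. Inside these algorithms, greedy pivoting loses only polynomial factors, and these tend to $1$ as the depth grows. For a factor $1+\varepsilon$ with small $\varepsilon$, the worst-case depth has order $\varepsilon^{-1}\log(K+1)$ for the rank-$K$ Frobenius error, and order $\varepsilon^{-1}\log N$ for all ranks and norms at once. Oversampling changes neither order.

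Two finer questions remain open. We do not expect the constant $5$ in \eqref{new1} to be optimal. Also, for fixed $m$ and large oversampling, the exponent of $K$ in $\Phi$ is only located between $1/(m+2)$ and $1/m$; for $l=K$ it equals $1/m$ by \eqref{low1b}.

\appendix

\section{Proof of Proposition \ref{p1}}

Put $G_1=G_{\le k,\le r}$. An entry has the form $gG_1^\dagger e_i$, where $g$ is a Gaussian row independent of $G_1$. Its conditional mean squared modulus is
\[
4\|G_1^\dagger e_i\|^2=4\big((G_1G_1^H)^{-1}\big)_{ii}=4/\zeta .
\]
Here $\zeta$ is the squared distance of column $i$ of $G_1^H$ from the span of the other $k-1$ columns. That span has real dimension $4(k-1)$ in $\mathbb R^{4r}$ and is independent of column $i$. Thus $\zeta$ is chi-squared with $4(r-k+1)$ degrees of freedom, and
\[
\EE\frac4\zeta=\frac4{4(r-k+1)-2}=\frac2{2(r-k)+1}.
\]

\section{Proof of Proposition \ref{p2}}\label{B}

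For $1\le j\le l$, put
\[
F_j=G_{>j,\le j}(G_{\le j,\le j})^{-1}=L_{>j,\le j}(L_{\le j,\le j})^{-1},
\]
with rows indexed by $j+1,\dots,n$. By Proposition \ref{p1}, each entry of $F_j$ has mean squared modulus $2$.

Fix $k\le l$. For $j\le k$, the part of column $j$ of $L_k$ below the diagonal is the last column of $F_j$.

Next let $z$ be row $i$ of $L_k^{-1}$, and put $j=\min(i-1,k)$. We have $z_i=1$ and $z_a=0$ for $a>i$. Also $z_a=0$ for $k<a<i$, because $L_ke_a=e_a$. If $j\ge1$, the relation $zL_{:,\le j}=0$ then shows that $(z_1,\dots,z_j)$ is minus row $i$ of $F_j$.

Thus $L_k-I$ and $L_k^{-1}-I$ are supported strictly below the diagonal in the first $k$ columns, and every entry in these positions has mean squared modulus $2$.

A unit lower triangular matrix $X$ of order $n\ge2$, with singular values $s_1\ge\dots\ge s_n$, satisfies
\[
\|X-I\|_F^2+\|X^{-1}-I\|_F^2=\sum_i(s_i-s_i^{-1})^2\ge s_1^2+s_n^{-2}-4\ge2\kappa(X)-4 .
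\]
The resulting bound on $\kappa(X)$ is trivial for $n=1$. Taking $X=L=L_l$ gives
\[
\EE\kappa(L)\le2+2\sum_{j\le l}(n-j)=2+2nl-l(l+1)\le2nl .
\]

In the setting of Theorem \ref{spec}, the first $k$ diagonal entries of $\Gamma$ equal $1$, so $\tilde L^{\pm1}-I=\Gamma(L_k^{\pm1}-I)$. Moreover,
\[
\tr\Gamma^2\le r+\theta^{-2m}\sum_{j>r}\sigma_j^{2m}=r+1 .
\]
Taking $X=\tilde L$ gives $\EE\kappa(\tilde L)\le2+2k\tr\Gamma^2\le2+2r(r+1)\le2(r+1)^2$.

\end{document}
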